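# Convexifying coordinates for convex composite functions

Claude

*Autonomous unpublished manuscript*

Burke and Poliquin (1992) reduced non-finite valued convex composite problems to finite valued ones. We ask when such a problem can be reduced to a convex one by a local change of variables. Assume that the inner mapping is $C^2$, that the basic constraint qualification holds, and that the Hessian of the Lagrangian is positive definite at every multiplier. If the multiplier set is a simplex, then a $C^2$ change of variables makes the function strongly convex. Every other non-empty compact convex set is, up to affine isomorphism, the multiplier set of a problem that satisfies the same hypotheses and that no $C^1$ change of variables makes convex. For multiplier sets of arbitrary shape we give a sufficient pinching condition on the Hessians, with the best possible constant. We conclude with an application to nonlinear and semidefinite programs.

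*AMS Subject Classifications:* 90C30, 90C25, 90C22, 49J52.

*Key words:* Convex composite functions, hidden convexity, second-order conditions, Lagrange multipliers.

## 1. Introduction

Consider the problem

$$\text{minimize } f(x):=h(F(x))\quad\text{subject to } x\in\mathbb R^n, \tag{1.1}$$

where $h:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is lower semi-continuous and convex, and $F:\mathbb R^n\to\mathbb R^m$ is $C^2$ near a given point $\bar x\in\operatorname{dom}(f)$. The Lagrangian and the multiplier set are

$$L(x,y):=\langle y,F(x)\rangle-h^*(y),\qquad M:=\{y\in\partial h(F(\bar x)):F'(\bar x)^{\mathrm T}y=0\}.$$

Burke and Poliquin [4] obtain second-order conditions for (1.1), with no restriction on $h$, by a reduction to the finite valued case. In [4, Section 6] they note that second-order information can be shifted between $h$ and $F$: if $h$ is smooth, all of it can be absorbed into $F$. We ask when all of it can be absorbed into $h$. That is, when can one write $f=g\circ\Phi^{-1}$ near $\bar x$, with $g$ convex and $\Phi$ a diffeomorphism?

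The sufficient condition of [4, Theorem 4.2] asks that $d^{\mathrm T}\nabla^2_{xx}L(\bar x,y)d$ be positive, in each non-zero critical direction $d$, for some $y\in M$. This is too weak for our purpose (see Section 5). The obvious remedy is to require that $\nabla^2_{xx}L(\bar x,y)$ be positive definite for *every* $y\in M$. Even this is not enough.

**Example.** Identify $\mathbb R^4$ with $\mathbb C^2$, let $\bar x=0$, and consider the maximum of five quadratics

$$f(u,w):=\max_{\zeta^5=1}\left\{\tfrac23|u|^2+|w|^2+\operatorname{Re}(\zeta w+\zeta^2u^2)\right\}. \tag{1.2}$$

The multipliers are the probability vectors $(y_\zeta)$ with $\sum y_\zeta\zeta=0$. Setting $\eta:=\sum y_\zeta\zeta^2$, Fourier inversion gives $5y_\zeta=1+2\operatorname{Re}(\eta\bar\zeta^2)$. Thus $\eta$ ranges over a regular pentagon of circumradius $1/(2\cos\frac\pi5)<\frac23$, and each Lagrangian $\frac23|u|^2+\operatorname{Re}(\eta u^2)+|w|^2$ is positive definite. Nevertheless, we shall see that no $C^1$ change of variables makes $f$ convex near $0$.

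In Section 3 we characterize convexifiability of the perturbed function $h(F(x)+p)$, assuming the basic constraint qualification and that $\operatorname{dom}(h)$ has interior. The criterion involves families of subgradients in place of single multipliers. In Section 4 we deduce that, under the constraint qualification, positive definiteness at every multiplier does suffice when $M$ is a simplex. It also suffices for any $M$ when the eigenvalues of all the Hessians lie in an interval $[a,b]$ with $(n-1)b<(n+1)a$. Here $n$ may be replaced by the number of dimensions in which the Hessians actually vary.

Section 5 gives a necessary condition in terms of the cones $D(x)$ and $K(x)$ of [4]. We use it in Section 6 to show that no other shape can replace the simplex, and that the refined pinching constant is sharp. Section 7 treats nonlinear and semidefinite programs.

Convexification by a change of variables goes back at least to Craven's work on invexity [5], as does the idea of examining the quadratic term of the transformation. For nonlinear programs, the Morse lemma of Jongen, Jonker and Twilt [7] gives a convex normal form at a minimizer satisfying linear independence, strict complementarity and second-order sufficiency. Rockafellar [13] finds hidden convexity in much greater generality, by passing to an augmented Lagrangian at a fixed multiplier; $f$ itself is not made convex. Composite functions that are convex in the given coordinates are studied in [3, 15]. The special role of simplices is known in the theory of tensor products of cones [1, 6], and we use the main theorem of [1]. We know of no earlier result relating convexifiability to the shape of $M$.

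Norms are Euclidean, $\mathbb S^\nu$ is the space of symmetric $\nu\times\nu$ matrices, and $\mathbb S^\nu_+$ is the positive semidefinite cone. Points and segments count as simplices. We write

$$\bar z:=F(\bar x),\qquad A:=F'(\bar x),\qquad Q(y):=\sum_{i=1}^m y_i\nabla^2F_i(\bar x),$$

so that $Q(y)=\nabla^2_{xx}L(\bar x,y)$ for $y\in\partial h(\bar z)$. A *$C^k$ chart* is a $C^k$ diffeomorphism $\Phi$ from a neighborhood of $0\in\mathbb R^n$ onto a neighborhood of $\bar x$, with $\Phi(0)=\bar x$. We call $f$ *(strongly) convex in the chart* if $f\circ\Phi$ is (strongly) convex on some ball about $0$. After composing with a linear map we may always assume that $\Phi'(0)=I$.

## 2. First-order preliminaries

Let $N$ be the normal cone to $\operatorname{dom}(h)$ at $\bar z$.

**Definition 2.1** (see [4]). The *basic constraint qualification* holds at $\bar x$ if $N\cap\operatorname{Nul}(A^{\mathrm T})=\{0\}$.

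Since $N$ is the recession cone of $\partial h(\bar z)$ when the latter is non-empty, this condition makes each set $\{y\in\partial h(\bar z):\|A^{\mathrm T}y\|\le c\}$ compact. In particular $M$ is compact.

Subgradients and normals are conveniently collected in the closed convex cone

$$C:=\{(s,y):s\ge0,\ \langle y,z-\bar z\rangle\le s(h(z)-h(\bar z))\ \ \forall z\in\operatorname{dom}(h)\}.$$

Its sections at $s=1$ and $s=0$ are $\partial h(\bar z)$ and $N$. If $\operatorname{dom}(h)$ has interior, then $C$ is pointed.

Our first lemma eliminates the equality constraints implicit in $h$. Let $E$ be the subspace parallel to the affine hull of $\operatorname{dom}(h)$, let $\pi$ be the orthogonal projection onto $E$, and set

$$T:=\{d\in\mathbb R^n:Ad\in E\}.$$

**Lemma 2.1.** *Let the basic constraint qualification hold at $\bar x$. There is a $C^2$ chart $\Psi$ with $\Psi'(0)=I$ such that, for $u$ near $0$, one has $F(\Psi(u))-\bar z\in E$ if and only if $u\in T$. Define $\tilde h:=h(\bar z+\cdot)$ on $E$ and $\tilde F:=F\circ\Psi-\bar z$ on $T$. Then $\tilde h\circ\tilde F$ satisfies the basic constraint qualification at $0$, and $\pi$ maps $M$ bijectively onto its multiplier set. For $y\in M$, the Hessian of its Lagrangian at $\pi y$ is the restriction of the form $Q(y)$ to $T$.*

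**Proof.** Since $E^\perp\subset N$, the map $A^{\mathrm T}$ is injective on $E^\perp$. Hence $(I-\pi)A$ maps onto $E^\perp$ with kernel $T$, and the implicit function theorem gives $\Psi$.

We have $T^\perp=A^{\mathrm T}E^\perp$. So $\tilde y\in E$ satisfies $\tilde F'(0)^{\mathrm T}\tilde y=0$ if and only if $A^{\mathrm T}(\tilde y+l)=0$ for some $l\in E^\perp$, and this $l$ is unique. Moreover, $\partial h(\bar z)=\partial\tilde h(0)+E^\perp$, and the normal cones to the domains are related in the same way. This gives the constraint qualification and the bijection.

Finally, $\langle\pi y,\tilde F(u)\rangle=\langle y,F(\Psi(u))-\bar z\rangle$ on $T$. Differentiate twice and use $A^{\mathrm T}y=0$. □

**Lemma 2.2.** *For $\delta>0$ set $Y_\delta:=\bigcup\{\partial h(z):\|z-\bar z\|<\delta\}$.*

(1) *If $\|z-\bar z\|<\delta$, then $h(z)=\sup\{\langle y,z\rangle-h^*(y):y\in Y_\delta\}$.*

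(2) *If $y_k\in Y_{1/k}$, then every cluster point of $(1,y_k)/\|(1,y_k)\|$ lies in $C$.*

**Proof.** (1) Let $z_\lambda$ minimize $h+\|\cdot-z\|^2/(2\lambda)$, so that $y_\lambda:=(z-z_\lambda)/\lambda\in\partial h(z_\lambda)$. The proximal map $z\mapsto z_\lambda$ is non-expansive, and its value at $\bar z$ tends to $\bar z$ as $\lambda\downarrow0$. Hence $y_\lambda\in Y_\delta$ for small $\lambda$. The number

$$\langle y_\lambda,z\rangle-h^*(y_\lambda)=h(z_\lambda)+\lambda^{-1}\|z-z_\lambda\|^2$$

lies between the Moreau–Yosida approximation of $h$ at $z$ and $h(z)$. It therefore tends to $h(z)$, whether or not this value is finite.

(2) Let $y_k\in\partial h(z_k)$ with $z_k\to\bar z$. For $z\in\operatorname{dom}(h)$ and $\varepsilon>0$, lower semi-continuity gives $\langle y_k,z-z_k\rangle\le h(z)-h(\bar z)+\varepsilon$ for large $k$. Divide by $\|(1,y_k)\|$, pass to the limit, and let $\varepsilon\downarrow0$. □

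## 3. The convexification theorem

**Definition 3.1.** Consider a finite non-empty family of pairs $(y_j,d_j)$ with $0\ne d_j\in\mathbb R^n$. Each $y_j$ is given either as an element of $\partial h(\bar z)$, in which case we set $s_j:=1$, or as a non-zero element of $N$, in which case we set $s_j:=0$. The family is *balanced* if

$$\sum_j\langle d_j,\xi\rangle^2A^{\mathrm T}y_j=0\quad\text{for all }\xi\in\mathbb R^n. \tag{3.1}$$

Its *value* is $\sum_jd_j^{\mathrm T}Q(y_j)d_j$.

**Remarks.** (1) Under the basic constraint qualification, a balanced family with one member is a multiplier together with a direction. In a larger family none of the $y_j$ need be a multiplier.

(2) Let $\mathcal Q$ be the space of symmetric bilinear maps $\mathbb R^n\times\mathbb R^n\to\mathbb R^n$. It is spanned by the maps with $q(d,d)=\langle d,\xi\rangle^2\eta$. Hence (3.1) says that $\sum_j\langle y_j,Aq(d_j,d_j)\rangle=0$ for all $q\in\mathcal Q$.

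The following lemma will let us deal with charts that have no second derivative. Given a subspace $U\subset\mathbb R^n$, fix a smooth function $\rho\ge0$ on $U$ with integral $1$ and compact support in the open unit ball.

**Lemma 3.1.** *Let $v_j\in\mathbb R^n$ and $d_j\in U$ satisfy $\sum_j\langle d_j,\xi\rangle^2v_j=0$ for all $\xi$. Let $\omega$ be a continuous map from a neighborhood of $0$ in $U$ into $\mathbb R^n$. Suppose that each function $r_j+\langle v_j,\omega\rangle$ is convex near $0$, where*

$$r_j(u)=\tfrac12R_j(u)+o(\|u\|^2)$$

*and $R_j$ is continuous and positively homogeneous of degree two. Then*

$$\sum_j\tfrac12\int_UR_j(u)\,\rho''(u)(d_j,d_j)\,du\ge0. \tag{3.2}$$

*If $R_j$ is a quadratic form, then the $j$th term equals $R_j(d_j)$.*

**Proof.** The second directional derivatives of a convex function are non-negative distributions. Thus, for small $t>0$,

$$\int_U\big[r_j(tu)+\langle v_j,\omega(tu)\rangle\big]\rho''(u)(d_j,d_j)\,du\ge0.$$

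Sum over $j$. For each $u$ the form $\rho''(u)$ is a linear combination of forms $\langle\cdot,\xi\rangle^2$, so $\sum_j\rho''(u)(d_j,d_j)v_j=0$ and $\omega$ drops out. Dividing by $t^2$ and letting $t\downarrow0$ gives (3.2). The last statement follows by integrating by parts twice. □

**Theorem 3.1.** *Let the basic constraint qualification hold at $\bar x$, and let $\operatorname{dom}(h)$ have interior. The following are equivalent.*

(1) *Every balanced family has positive value.*

(2) *There is a $q\in\mathcal Q$ such that $d^{\mathrm T}Q(y)d+\langle y,Aq(d,d)\rangle>0$ whenever $0\ne(s,y)\in C$ and $d\ne0$.*

(3) *There are a chart $\Phi(u)=\bar x+u+\frac12q(u,u)$ and a $\kappa>0$ such that*

$$\varphi(u,p):=h(F(\Phi(u))+p)-\tfrac\kappa2\|u\|^2$$

*is jointly convex near $(0,0)$.*

(4) *The function $\varphi$ is jointly convex near $(0,0)$ for some $C^1$ chart $\Phi$ and some $\kappa>0$.*

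*When these conditions hold, $f$ is strongly convex in the chart of* (3).

**Remark.** Suppose that $\partial h(\bar z)\ne\emptyset$, and let $h_\alpha$ be the inf-convolution of $h$ with $\alpha^{-1}\|\cdot\|$. For small $\alpha$ one has $\partial h_\alpha(\bar z)\subset\partial h(\bar z)$ [4, Lemma 4.1]. A map $q$ satisfying (2) therefore also convexifies each of these finite valued reductions $h_\alpha\circ F$.

**Proof of Theorem 3.1.** (1)⇒(2). On $\mathbb R\times\mathcal Q$ consider the linear functional $(\tau,q)\mapsto\tau$ together with the functionals

$$(\tau,q)\mapsto\tau\,d^{\mathrm T}Q(y)d+\langle y,Aq(d,d)\rangle,\qquad (s,y)\in C,\quad\|(s,y)\|=\|d\|=1.$$

They form a compact set. A vanishing convex combination of them would yield a balanced family of non-positive value, since positive factors can be absorbed into the $d_j$. By separation, all these functionals are positive at some $(\tau,q)$. Then $\tau>0$, and $q/\tau$ satisfies (2).

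(2)⇒(3). Let $G:=F\circ\Phi$. The expression in (2) is $\langle y,G''(0)(d,d)\rangle$. We claim that for some $\kappa,\delta>0$,

$$\langle y,G''(u)(d,d)\rangle\ge\kappa\|d\|^2\quad\text{for all }y\in Y_\delta,\ \|u\|<\delta,\ d\in\mathbb R^n.$$

Otherwise there are $y_k\in Y_{1/k}$, $u_k\to0$ and unit vectors $d_k$ with $\langle y_k,G''(u_k)(d_k,d_k)\rangle<1/k$. Dividing by $\|(1,y_k)\|$ and applying Lemma 2.2(2) contradicts (2). Now, near $(0,0)$, Lemma 2.2(1) gives

$$\varphi(u,p)=\sup_{y\in Y_\delta}\left\{\langle y,G(u)\rangle-\tfrac\kappa2\|u\|^2+\langle y,p\rangle-h^*(y)\right\},$$

which is a supremum of convex functions.

The implication (3)⇒(4) is trivial.

(4)⇒(1). Assume $\Phi'(0)=I$, decreasing $\kappa$ if necessary, and again let $G:=F\circ\Phi$. Choose balls $B_1$ and $B_2$ about the origin such that $\varphi$ is convex on $B_1\times B_2$ and $\bar z-G(u)\in B_2$ for $u\in B_1$.

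For $y\in\partial h(\bar z)$, the minimum of $\varphi(u,p)-\langle y,p\rangle$ over $p\in B_2$ is attained at $p=\bar z-G(u)$. Partial minimization preserves convexity, so $\langle y,G\rangle-\frac\kappa2\|\cdot\|^2$ is convex on $B_1$. For $y\in N$, the same argument applied to the indicator function of $\operatorname{dom}(\varphi)$ shows that $\langle y,G\rangle$ is convex on $B_1$.

Given a balanced family, apply Lemma 3.1 with $U=\mathbb R^n$, $v_j=A^{\mathrm T}y_j$, $\omega=\Phi-\bar x$ and

$$r_j(u):=\langle y_j,G(u)-\bar z-A\omega(u)\rangle-\tfrac12s_j\kappa\|u\|^2=\tfrac12u^{\mathrm T}(Q(y_j)-s_j\kappa I)u+o(\|u\|^2).$$

The value of the family is thus at least $\kappa\sum_js_j\|d_j\|^2$. If all the $s_j$ were zero, then $\sum_j\langle d_j,d_1\rangle^2y_j$ would lie in $N\cap\operatorname{Nul}(A^{\mathrm T})=\{0\}$. This is impossible because $N$ is pointed and $y_1\neq0$. □

## 4. Second-order sufficient conditions

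We now look for hypotheses that involve only the multipliers. The link with balanced families is the following.

**Lemma 4.1.** *Let the hypotheses of Theorem 3.1 hold. If $M=\emptyset$, there are no balanced families. Suppose instead that*

$$Q(y)=Z_0+\int\beta_e(y)Z_e\,d\mu(e)\quad\text{for all }y\in M. \tag{4.1}$$

*Here $\mu$ is a finite measure on a compact set, the matrices $Z_e\succeq0$ and the affine functions $\beta_e$ depend continuously on $e$, each $\beta_e$ is non-negative on $M$, and $Z_0\succ0$. Then every balanced family has positive value.*

**Proof.** Take a balanced family. For $\xi\in\mathbb R^n$ the point $(s,y):=\sum_j\langle d_j,\xi\rangle^2(s_j,y_j)$ lies in $C$ and satisfies $A^{\mathrm T}y=0$. By the constraint qualification, either $(s,y)=0$, or $s>0$ and $y/s\in M$. As $C$ is pointed, the second case occurs for $\xi=d_1$. In particular $M\ne\emptyset$.

To an affine function $\beta(y)=c_0+\langle c,y\rangle$ associate the matrix

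$$X[\beta]:=\sum_j(c_0s_j+\langle c,y_j\rangle)\,d_jd_j^{\mathrm T}.$$

In the two cases above, $\xi^{\mathrm T}X[\beta]\xi$ equals $0$ and $s\beta(y/s)$ respectively. Hence $X[\beta]$ depends only on the restriction of $\beta$ to $M$, it is positive semidefinite when $\beta\ge0$ on $M$, and $X[1]\ne0$.

The entries $Q_{kl}$ of $Q$ are linear functions of $y$, and the value of the family is $\sum_{k,l}X[Q_{kl}]_{kl}$. By (4.1) this equals

$$\operatorname{tr}(Z_0X[1])+\int\operatorname{tr}(Z_eX[\beta_e])\,d\mu(e)>0.\qquad\square$$

The number of dimensions in which the Hessians vary is $\nu:=\dim T-\dim W$, where

$$W:=\{w\in T:d^{\mathrm T}(Q(y)-Q(y'))w=0\ \ \forall d\in T,\ \forall y,y'\in M\}.$$

**Theorem 4.1.** *Let $f$ be as in* (1.1), *and let the basic constraint qualification hold at $\bar x$. Suppose that $Q(y)$ is positive definite on $T$ for every $y\in M$. Then $f$ is strongly convex in some $C^2$ chart in each of the following cases.*

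(1) *The set $M$ is empty or a simplex.*

(2) *There are a positive definite quadratic form $B$ on $T$ and numbers $0<a\le b$ with $(\nu-1)b<(\nu+1)a$ such that*

$$aB(d)\le d^{\mathrm T}Q(y)d\le bB(d)\quad\text{for all }d\in T,\ y\in M.$$

**Proof.** In the chart of Lemma 2.1, $f$ equals $\tilde h\circ\tilde F$ on $T$ and $+\infty$ elsewhere. A chart of $T$ extends by the identity on $T^\perp$, and the case $T=\{0\}$ is trivial. We may therefore assume that $\operatorname{dom}(h)$ has interior and $T=\mathbb R^n$. By Theorem 3.1 and Lemma 4.1, it remains to establish (4.1) when $M\ne\emptyset$.

(1) Let $\bar y_k$ be the vertices of $M$ and $\beta_k$ the barycentric coordinates, extended affinely to $\mathbb R^m$. For small $\varepsilon>0$ the required representation is

$$Q(y)=\varepsilon I+\sum_k\beta_k(y)(Q(\bar y_k)-\varepsilon I).$$

(2) If $\nu=0$, then $Q$ is constant on $M$ and there is nothing to prove. Otherwise, note that the $Q(y)$-orthogonal complement $W'$ of $W$ does not depend on $y\in M$. Take a $B$-orthonormal basis of $W'$ followed by a basis of $W$. In this basis $Q(y)=\operatorname{diag}(H(y),H_0)$ for $y\in M$, where $H_0\succ0$ is constant and $aI\preceq H(y)\preceq bI$.

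Let $\mu$ be the uniform probability measure on the unit sphere of $\mathbb R^\nu$. For $H\in\mathbb S^\nu$,

$$\int ee^{\mathrm T}d\mu=\frac I\nu,\qquad\int(e^{\mathrm T}He)\,ee^{\mathrm T}d\mu=\frac{2H+(\operatorname{tr}H)I}{\nu(\nu+2)}.$$

Consequently,

$$\frac2\nu H=\frac{(\nu+1)a-(\nu-1)b}{\nu}\,I+(\nu+1)\int(e^{\mathrm T}He-a)\,ee^{\mathrm T}d\mu+\int(b-e^{\mathrm T}He)(I-ee^{\mathrm T})\,d\mu.$$

Substituting $H=H(y)$ and adjoining the block $H_0$ to the constant term gives (4.1). □

**Remark.** Averaging over the sphere is a standard way to produce decompositions like (4.1) in the study of separable quantum states; see Werner [16].

## 5. A necessary condition on the set $K(x)$

Recall the two cones compared in [4, Section 5]:

$$D(\bar x)=\{d:\langle y,Ad\rangle\le0\ \ \forall y\in\partial h(\bar z)\},$$

$$K(\bar x)=\{d:h(\bar z+tAd)\le h(\bar z)\text{ for all small }t>0\}.$$

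One always has $\operatorname{Nul}(A)\subset K(\bar x)\subset D(\bar x)$.

The necessity in Theorem 3.1 relied on the perturbation $p$. We now show that certain balanced families obstruct the convexity of $f$ itself. For $v\in\mathbb R^n$ set $M_v:=\{y\in\partial h(\bar z):A^{\mathrm T}y=v\}$. Call $y\in\partial h(\bar z)$ *determined* if $M_{A^{\mathrm T}y}=\{y\}$.

**Theorem 5.1.** *Let the basic constraint qualification hold at $\bar x$, let $M\ne\emptyset$, and suppose that $D(\bar x)=K(\bar x)$ is a subspace $U$. If $f$ is convex in some $C^1$ chart, then every balanced family consisting of determined subgradients $y_j$ and directions $d_j\in U$ has non-negative value.*

**Remark.** The partial minimization used below is the $\mathcal U$-Lagrangian of Lemaréchal, Oustry and Sagastizábal [10], applied to $f\circ\Phi$.

**Proof of Theorem 5.1.** Assume that $\bar x=0$, $f(0)=0$ and $\Phi'(0)=I$. Set $V:=U^\perp$ and $S:=A^{\mathrm T}\partial h(\bar z)$. The convex set $S$ contains $0$ and generates a cone whose polar is $U$. Hence $S\subset V$, and $0$ is interior to $S$ relative to $V$. If $y\in N$, then $\partial h(\bar z)+y\subset\partial h(\bar z)$, so $A^{\mathrm T}y\in V$. The constraint qualification therefore gives

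$$N\cap(AV)^\perp=\{0\}. \tag{5.1}$$

By the implicit function theorem there is a $C^1$ map $\omega$ from a neighborhood of $0$ in $U$ into $V$, with $\omega(0)=0$ and $\omega'(0)=0$, such that $\sigma(u):=\Phi(u+\omega(u))\in U$. For $e\in V$ put

$$x(u,e):=\Phi(u+\omega(u)+e).$$

Since $\Phi$ is $C^1$, we have $\sigma(u)=u+o(\|u\|)$ and $x(u,e)=\sigma(u)+e+o(\|e\|)$ as $(u,e)\to0$. Thus

$$F(x(u,e))=\bar z+A\sigma(u)+Ae+\tfrac12F''(0)(u,u)+o(\|e\|+\|u\|^2). \tag{5.2}$$

Fix $v$ interior to $S$ relative to $V$. For a small $\varepsilon>0$, and $u\in U$ near $0$, define

$$r_v(u):=\inf\{f(x(u,e))-\langle v,e\rangle:e\in V,\ \|\omega(u)+e\|\le\varepsilon\}.$$

Then $r_v-\langle v,\omega\rangle$ is convex, being the infimum of $f(\Phi(u+w))-\langle v,w\rangle$ over $w\in V$ with $\|w\|\le\varepsilon$. We claim that, if $\varepsilon$ is small enough,

$$r_v(u)=\tfrac12R_v(u)+o(\|u\|^2),\quad\text{where }R_v(u):=\max_{y\in M_v}u^{\mathrm T}Q(y)u. \tag{5.3}$$

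*Lower estimate.* Every $y\in\partial h(\bar z)$ is orthogonal to $A\sigma(u)$. The subgradient inequality and (5.2) give

$$f(x(u,e))-\langle v,e\rangle\ge\langle A^{\mathrm T}y-v,e\rangle+\tfrac12u^{\mathrm T}Q(y)u+o(\|e\|+\|u\|^2), \tag{5.4}$$

uniformly for $y$ in bounded subsets of $\partial h(\bar z)$. Choose finitely many $y$ whose images $A^{\mathrm T}y$ have $v$ in the interior, relative to $V$, of their convex hull. For small $\varepsilon$ we obtain constants $c_1,c_2>0$ such that the left side of (5.4) is at least $c_1\|e\|-c_2\|u\|^2$ for all admissible $e$.

This bound is at least $\frac12R_v(u)$ when $\|e\|\ge c_3\|u\|^2$, for a suitable constant $c_3$. When $\|e\|\le c_3\|u\|^2$, use (5.4) with a maximizing $y\in M_v$. Together the two cases give $r_v(u)\ge\frac12R_v(u)+o(\|u\|^2)$.

*Upper estimate.* Let $u_k\to0$ in $U$, with $t_k:=\|u_k\|>0$ and $u_k/t_k\to\bar u$. Put $\bar c:=\frac12F''(0)(\bar u,\bar u)$. Fix $e\in V$ such that $h'(\bar z;Ae+\bar c)$ is finite. By (5.2),

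$$F(x(u_k,t_k^2e))=z_k+o(t_k^2),\quad\text{where }z_k:=\bar z+A\sigma(u_k)+t_k^2(Ae+\bar c).$$

Since $K(\bar x)$ is the subspace $U$, convexity gives $h(\bar z+Au)\le0$ for all small $u\in U$. Hence

$$h(z_k)\le\tfrac12h(\bar z+2A\sigma(u_k))+\tfrac12h(\bar z+2t_k^2(Ae+\bar c))\le t_k^2h'(\bar z;Ae+\bar c)+o(t_k^2).$$

Now consider the $C^1$ system $(F(x(u,e')),\tau)\in\operatorname{epi}(h)$, with unknown $(e',\tau)\in V\times\mathbb R$ and parameter $u$. Condition (5.1) is Robinson's constraint qualification for this system at the origin. By his stability theorem ([12]; see also [2, Theorem 2.87]), the distance from $(e',\tau)$ to the solution set is locally at most a constant times the distance from $(F(x(u,e')),\tau)$ to $\operatorname{epi}(h)$, uniformly in $u$. So there are $e_k=t_k^2e+o(t_k^2)$ in $V$ with

$$f(x(u_k,e_k))\le t_k^2h'(\bar z;Ae+\bar c)+o(t_k^2).$$

It follows that $\limsup t_k^{-2}r_v(u_k)\le\theta(\bar c)$, where

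$$\theta(c):=\inf_{e\in V}\{h'(\bar z;Ae+c)-\langle v,e\rangle\}.$$

The function $\theta$ is convex and positively homogeneous. Its linear minorants are exactly the elements of the non-empty set $M_v$. Its domain is the convex cone $\operatorname{cone}(\operatorname{dom}(h)-\bar z)+AV$, which is all of $\mathbb R^m$ by (5.1). Hence $\theta$ is the support function of $M_v$, and $\theta(\bar c)=\frac12R_v(\bar u)$. This proves (5.3).

Finally, take a balanced family as in the statement, and set $v_j:=A^{\mathrm T}y_j$. For $0<\lambda<1$ the points $\lambda v_j$ are interior to $S$ relative to $V$. Lemma 3.1, applied to the vectors $\lambda v_j$ and the map $-\omega$, gives (3.2) with $R_j=R_{\lambda v_j}$. As $\lambda\uparrow1$ the sets $M_{\lambda v_j}$ remain bounded, and all their cluster points lie in $M_{v_j}=\{y_j\}$. Thus $R_{\lambda v_j}(u)\to u^{\mathrm T}Q(y_j)u$ uniformly on the unit ball. In the limit, (3.2) reads $\sum_jd_j^{\mathrm T}Q(y_j)d_j\ge0$. □

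**Examples.** In both examples $h$ is the maximum of the coordinates, $\bar x=0$, and $D(0)=K(0)=\{(u,w):w=0\}$.

(1) Let $f(u,w):=\max\{u^2,\,w-u^2,\,-w-u^2\}$ on $\mathbb R^2$. The set $M$ is a segment, and the multiplier $(1,0,0)$ verifies the sufficient condition of [4, Theorem 4.2]. The determined subgradients $(0,1,0)$ and $(0,0,1)$, each paired with $d=(1,0)$, form a balanced family of value $-4$. So $f$ is convex in no $C^1$ chart.

(2) In (1.2) the five gradients $(0,\bar\zeta)$ are the vertices of a pentagon, so the five coordinate vectors are determined subgradients. Pair the one indexed by $\zeta$ with $d_\zeta:=(i\bar\zeta,0)$. For fixed $\xi$, the expression $\langle d_\zeta,\xi\rangle^2\bar\zeta$ is a linear combination of $\zeta$, $\zeta^{-1}$ and $\zeta^{-3}$, and so it sums to zero over the fifth roots of unity. The family is therefore balanced. Its value is $5\cdot2(\frac23-1)<0$, which proves the claim made in the introduction.

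## 6. Multiplier sets that are not simplices

We now show that both parts of Theorem 4.1 are sharp. For a set $P\subset\mathbb R^k$ write $\hat P:=\operatorname{cone}(\{1\}\times P)$.

**Lemma 6.1.** *Let $M_0\subset\mathbb R^k$ be compact and convex with non-empty interior. Let $H:\mathbb R^{1+k}\to\mathbb S^\nu$ and $Y:\mathbb S^\nu\to\mathbb R^{1+k}$ be linear maps such that $H(1,\eta)\succ0$ for all $\eta\in M_0$ and $Y(\mathbb S^\nu_+)\subset\hat M_0$. Suppose that the operator $H\circ Y$ on $\mathbb S^\nu$ has negative trace.*

*Then there is a problem* (1.1), *with $h$ finite and sublinear and $F$ quadratic, that has the following properties: $M$ is affinely isomorphic to $M_0$; the Hessian of the Lagrangian corresponding to $\eta\in M_0$ is $\operatorname{diag}(H(1,\eta),I)$; and $f$ is convex in no $C^1$ chart. If $M_0$ is a polytope, these properties can also be realized by an inequality constrained program with quadratic data satisfying the Mangasarian–Fromovitz condition.*

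**Proof.** We first arrange that $Y(\mathbb S^\nu_+)\subset\hat P$ for a full-dimensional polytope $P\subset M_0$. If $M_0$ is a polytope, take $P=M_0$. Otherwise add $\varepsilon(\operatorname{tr}Z)(1,\eta_0)$ to $Y(Z)$, with $\eta_0$ interior to $M_0$ and $\varepsilon>0$ so small that the trace of $H\circ Y$ stays negative. The positive semidefinite matrices of trace one are then mapped to a compact subset of the interior of $\hat M_0$, so such a $P$ exists.

Write $\hat P=\{c:\ell_i(c)\ge0,\ i=1,\dots,r\}$ with non-zero linear forms $\ell_i$. The form $(s,\eta)\mapsto s$ is interior to the dual cone, so after rescaling we have $\sum_i\ell_i(s,\eta)=s$. The map $\ell:=(\ell_1,\dots,\ell_r)$ is injective, so $H=\sum_i\ell_i(\cdot)H_i$ for some $H_i\in\mathbb S^\nu$. Define $X_i\in\mathbb S^\nu$ by $\operatorname{tr}(X_iZ)=\ell_i(Y(Z))$ for all $Z$. Then

$$X_i\succeq0,\qquad(\xi^{\mathrm T}X_i\xi)_{i=1}^r\in\operatorname{Ran}(\ell)\ \ \forall\xi,\qquad\sum_i\operatorname{tr}(X_iH_i)=\operatorname{tr}(H\circ Y)<0. \tag{6.1}$$

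Let $J:=\operatorname{Ran}(\ell)^\perp\subset\mathbb R^r$, let $\pi_J$ be the orthogonal projection onto $J$, and let $e_i$ be the coordinate vectors of $\mathbb R^r$. For $x=(u,w,t)\in\mathbb R^\nu\times J\times\mathbb R^r$ set

$$G_i(x):=\tfrac12u^{\mathrm T}H_iu+w_i+\tfrac12\|w\|^2+\tfrac12\|t\|^2,\qquad F(x):=(G(x),t).$$

Let $h$ be the support function of the convex hull of the points $(e_i,\pm e_i)$ and the points $(\ell(1,\eta),0)$, $\eta\in M_0$. At $\bar x=0$ this hull is $\partial h(\bar z)$, and $A^{\mathrm T}(\lambda,\mu)=(0,\pi_J\lambda,\mu)$.

A subgradient $(\lambda,\mu)$ is thus a multiplier if and only if $\mu=0$ and $\lambda\in\operatorname{Ran}(\ell)$. Such a $\lambda$ is a convex combination of a point of $\ell(1,M_0)$ and a probability vector. If the latter has positive weight, it lies in $\operatorname{Ran}(\ell)$, and hence in $\ell(1,P)$. Therefore $M=\ell(1,M_0)\times\{0\}$, and the Hessians are as stated.

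If $(u,w,t)\in D(0)$, then $w_i+|t_i|\le0$ for all $i$. But $w$ is orthogonal to $\ell(1,\eta)$, which has positive entries for $\eta$ interior to $P$. Hence $w=0$ and $t=0$, so that $D(0)=K(0)=\operatorname{Nul}(A)$.

Each $(e_i,\pm e_i)$ is determined, being the only subgradient with $\mu_i=\pm1$. Write $X_i=\sum_ld_{il}d_{il}^{\mathrm T}$ with $d_{il}\neq0$, and pair each direction $(d_{il},0,0)$ with both $(e_i,e_i)$ and $(e_i,-e_i)$. By (6.1) this family is balanced and has value $2\operatorname{tr}(H\circ Y)<0$. Theorem 5.1 shows that $f$ is convex in no $C^1$ chart.

When $M_0=P$, consider at the origin the program

$$\text{minimize }\tau+\tfrac12\tau^2\quad\text{subject to }G_i(x)\pm t_i-\tau\le0,\quad i=1,\dots,r.$$

Here $h(z_0,z)$ is $z_0$ for $z\le0$ and $+\infty$ otherwise. The direction of increasing $\tau$ verifies the Mangasarian–Fromovitz condition, which is the basic constraint qualification in this case. The subgradients are the vectors $(1,\lambda^+,\lambda^-)$ with $\lambda^\pm\ge0$, and

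$$A^{\mathrm T}(1,\lambda^+,\lambda^-)=\Big(0,\ \pi_J(\lambda^++\lambda^-),\ \lambda^+-\lambda^-,\ 1-\sum_i(\lambda_i^++\lambda_i^-)\Big).$$

The multipliers are given by $\lambda^+=\lambda^-=\frac12\ell(1,\eta)$, $\eta\in P$, and the Hessians are as stated. The cone $D(0)$ is defined by $w_i+|t_i|\le\tau\le0$, so it again equals $\operatorname{Nul}(A)$. The subgradients $(1,e_i,0)$ and $(1,0,e_i)$ are determined. Paired with the same directions as before, they form a balanced family of negative value. □

**Theorem 6.1.** (1) *Let $M_0$ be a non-empty finite dimensional compact convex set that is not a simplex. There is a problem* (1.1), *with $h$ finite and $F$ quadratic, such that $M$ is affinely isomorphic to $M_0$, $Q(y)\succ0$ for all $y\in M$, and $f$ is convex in no $C^1$ chart. If $M_0$ is a polytope, there is also a nonlinear program satisfying the Mangasarian–Fromovitz condition that has these three properties.*

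(2) *Let $\nu\ge2$ and $b>(\nu+1)/(\nu-1)$. There is a problem* (1.1), *with $h$ finite and $F$ quadratic, whose Hessians vary in exactly $\nu$ dimensions, such that $I\preceq Q(y)\preceq bI$ for all $y\in M$ and $f$ is convex in no $C^1$ chart.*

**Proof.** (1) We use the theorem of Aubrun, Lami, Palazuelos and Plávala [1], stated in terms of linear maps. Let $C_1$ and $C_2$ be finite dimensional closed pointed convex cones with interior, neither of which is generated by a basis. Then some linear map $Y$ with $Y(C_1)\subset C_2$ is not a finite sum of maps $\phi(\cdot)c$, where $c\in C_2$ and $\phi$ is a linear form non-negative on $C_1$.

We may assume that $M_0$ has interior in $\mathbb R^k$. Apply this theorem to $C_1=\mathbb S^2_+$ and $C_2=\hat M_0$. The finite sums form a convex cone with a compact base, hence a closed cone. Separating $Y$ from it by means of the trace pairing, we find a linear map $H:\mathbb R^{1+k}\to\mathbb S^2$ with

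$$\operatorname{tr}(H\circ Y)<0\le\phi(H(c))\quad\text{for all such }\phi\text{ and }c.$$

Thus $H(\hat M_0)\subset\mathbb S^2_+$. Add $\varepsilon sI$ to $H(s,\eta)$, with $\varepsilon>0$ small, and apply Lemma 6.1.

(2) Take $M_0:=\{\eta\in\mathbb S^\nu:I\preceq\eta\preceq bI\}$, $H(s,\eta):=\eta$, and

$$Y(Z):=\big(\operatorname{tr}Z,\ b(\operatorname{tr}Z)I-(b-1)Z\big).$$

Then $Y(\mathbb S^\nu_+)\subset\hat M_0$, and

$$\operatorname{tr}(H\circ Y)=b\nu-\tfrac12(b-1)\nu(\nu+1)=\tfrac12\nu\,[(\nu+1)-(\nu-1)b]<0.$$

Lemma 6.1 completes the proof. □

## 7. The second-order conditions of Kojima and Sun

For nonlinear and semidefinite programs, positive definiteness on $T$ can be relaxed to the usual strong second-order condition. Consider

$$\text{minimize }F_0(x)\quad\text{subject to }c(x)=0,\quad G(x)\preceq0, \tag{7.1}$$

with $C^2$ data, where $G$ takes values in the symmetric matrices with a fixed block diagonal structure. Blocks of order one give a nonlinear program. Let $f$ equal $F_0$ on the feasible set and $+\infty$ elsewhere. This is a case of (1.1) in which the basic constraint qualification is Robinson's condition and $T=\operatorname{Nul}(c'(\bar x))$.

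Set $\bar G:=G(\bar x)$ and $G_d:=G'(\bar x)d$. Let $\bar G^\dagger$ be the pseudo-inverse of $\bar G$, and $\Pi$ the orthogonal projection onto $\operatorname{Nul}(\bar G)$. The multipliers have the form $y=(1,\mu,\Lambda)$, where $\Lambda\succeq0$ is block diagonal and $\Lambda\bar G=0$. The *strong second-order condition* at $y$ is

$$d^{\mathrm T}Q(y)d-2\operatorname{tr}(\Lambda G_d\bar G^\dagger G_d)>0\quad\text{whenever }0\ne d\in T\text{ and }\Lambda G_d\Pi=0. \tag{7.2}$$

**Theorem 7.1.** *Let $\bar x$ be feasible for* (7.1) *and satisfy Robinson's condition. If $M$ is a simplex and* (7.2) *holds at every $y\in M$, then there is a $C^2$ chart in which, near $0$, the feasible set is convex and the objective is strongly convex on it.*

**Proof.** We rescale the constraint as in modified barrier methods [8, 11]. For $\gamma>0$ replace $G$ by $G(I-\gamma G)^{-1}$. This does not change the feasible set near $\bar x$. With $R:=(I-\gamma\bar G)^{-1}$, the first and second derivatives of the new constraint at $\bar x$ in the direction $d$ are

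$$RG_dR\qquad\text{and}\qquad RG''(\bar x)(d,d)R+2\gamma RG_dRG_dR.$$

The matrices $\bar G$ and $\bar GR$ have the same null space, and $\Lambda\bar G=0$ implies $\Lambda R=R\Lambda=\Lambda$. Hence the constraint qualification and the set $M$ are unchanged. The new Hessian form is $d^{\mathrm T}Q(y)d+2\gamma\operatorname{tr}(\Lambda G_dRG_d)$.

Since $\gamma R-\gamma\Pi\to-\bar G^\dagger$ as $\gamma\to\infty$, this form equals the left side of (7.2) plus

$$2\gamma\operatorname{tr}(\Lambda G_d\Pi G_d)+o(1),$$

uniformly for $y\in M$ and $\|d\|=1$. The trace is non-negative, and it vanishes only if $\Lambda G_d\Pi=0$. By compactness, for large $\gamma$ the new Hessians are positive definite on $T$ for all $y\in M$. Now apply Theorem 4.1(1). □

Sun [14] shows that at a strongly regular local minimizer of a nonlinear semidefinite program the multiplier is unique and (7.2) holds. Every such program is therefore locally convex in suitable coordinates, with or without strict complementarity.

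For a nonlinear program satisfying the Mangasarian–Fromovitz condition, (7.2) at every multiplier is Kojima's criterion [9] for a strongly stable local minimizer. Theorems 6.1 and 7.1 thus show that, among such programs with a multiplier polytope of a given affine type, strong stability of a minimizer guarantees convexifying coordinates if and only if the polytope is a simplex.

## 8. Final comment

Theorem 3.1 is an exact criterion for the perturbed function $h(F(x)+p)$. For $f$ alone, a gap remains between Theorems 4.1 and 5.1, because curvature in $h$ can make $f$ convex when the Hessians of the Lagrangian are indefinite. Closing it would require a term measuring the curvature of $h$ along a balanced family, much as [4, Theorem 6.2] adds such a term to the optimality conditions. We have not obtained a result of this kind, nor have we settled the borderline case $(\nu-1)b=(\nu+1)a$ of Theorem 4.1.
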